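\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Trading Communication Rounds for Function Values and Data in Privacy-Preserving Distributed Zeroth-Order Optimization}
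\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast $K\ge2$ agents can minimize an average of convex Lipschitz losses over the unit ball of $\mathbb{R}^P$ when they access the losses only through function values and all their messages are public. We develop an algorithm in which the agents exchange samples produced by a local zeroth-order random walk. Given enough records, it is differentially private with no added noise. With a budget of $T$ function values, between a fixed polynomial in $KP$ and $e^{cP}$, its error after $M\le P/2-2$ broadcast rounds is at most $CKP\exp(-cM\sqrt{\log T/(KP\log KP)})$. We prove that no protocol, private or not, guarantees an error below $\frac12P^{-1/2}\exp(-CM\sqrt{\log T/P})$. For a fixed number of agents, this determines the optimal rate of linear convergence up to a factor $O(\sqrt{\log P})$. We also show that privacy limits agents that have unlimited computation. For $\epsilon\le1$, $\delta=O(1/(MKN))$, and $N$ records per agent, every $(\epsilon,\delta)$-private protocol has worst-case error $\Omega(1/M)$ unless $MKN$ is exponential in $P/M^3$.
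\end{abstract}

\begin{IEEEkeywords}
Communication rounds, differential privacy, distributed optimization, lower bounds, zeroth-order optimization methods.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} learning problems involve data held by several agents that cannot pool it. The agents fit a common model by alternating between local computation and communication. A round of communication is often far slower than a local operation, so it is natural to spend more local work in order to use fewer rounds.

The messages also expose the data. Without a privacy requirement, every agent could publish its entire objective function and finish in one round. Differential privacy restricts what can be published, and hence may make interaction necessary.

In addition, the local objectives may be non-smooth and available only through their values. For this setting, Gratton \emph{et al.} \cite{Gratton} proposed an alternating direction method of multipliers (ADMM) with a zeroth-order inner loop. The inner loop needs no communication, and its randomness is meant to provide the privacy. Their bound on the optimization error decays as $1/M$ in the number $M$ of rounds, however long the inner loop runs. We ask how much faster such a scheme can converge, and what it must pay in function values and in data.

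\subsection{Related Work}

The privacy analysis in \cite{Gratton} rests on a Gaussian approximation. The work in \cite{Gupta} shows that two-point gradient estimators do not give worst-case privacy by themselves, and \cite{WangTang} obtains a guarantee when adjacent gradients are non-degenerate and close. In contrast, a sample from a Gibbs distribution is private \cite{MT} and can be computed for convex losses \cite{BST}. We use this classical source of privacy.

Private distributed methods for non-smooth losses reach accuracy $\alpha$ in about $1/\alpha$ rounds by smoothing and acceleration \cite{Gao}, or in about $P$ rounds by cutting planes \cite{Salgia}. Without privacy, about $P^{1/3}\alpha^{-2/3}$ rounds of parallel gradient queries suffice \cite{BJLLS}. Interior-point dual decomposition \cite{Necoara} combined with the entropic barrier \cite{BE} needs about $\sqrt{KP}\log(1/\alpha)$ Newton steps. This barrier is closely related to simulated annealing \cite{KV,AH}. Our algorithm follows the same central path. It replaces the Newton step by the sample reweighting of \cite{GT}, analyzed with the truncation idea of \cite{CD}, so that more samples allow longer steps.

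Lower bounds of order $1/M$ are known under restrictions on the form of the iterates \cite{AS,Scaman}, and for oracle-based methods in sufficiently high dimension \cite{WS}. The wall function of \cite{BJLLS} hides a chain of about $\sqrt P$ random directions from parallel queries. We borrow the idea of shielding a random chain, and apply it to agents that make adaptive queries between rounds.

The need for interaction under local privacy, where each agent has one record, is studied in \cite{STU,JMNR,DF}. Relations between two-party privacy and communication appear in \cite{McGregor}. Our privacy lower bound allows each agent to process a large dataset arbitrarily. Its proof combines pointer chasing \cite{NW} with a correlation argument of the fingerprinting type \cite{BUV}.

\subsection{Contributions}

All results concern convex $1$-Lipschitz losses on the unit ball and rounds in which every agent broadcasts publicly.

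We develop the distributed sample-exchange algorithm (D-SEA). Its error bound contracts by a chosen factor $1+\eta\le2$ per round, using $(KPM)^{O(1+KP\eta^2)}$ samples per message (Theorem~\ref{th:conv}). It is private once the number of records is polynomial in this quantity, in $1/\epsilon$, and in the inverse accuracy (Theorem~\ref{th:priv}). In particular, $O(\sqrt{KP}\log(KP/\alpha))$ rounds suffice with polynomially many function values and records.

We prove that an exponential cost in $P\eta^2$ is unavoidable for $M\le P/2-2$ (Theorem~\ref{th:oracle}). For fixed $K$ and budgets $T$ from polynomial to exponential in $P$, the best convergence rate per round is therefore $\sqrt{\log T/P}$, up to a factor $O(\sqrt{\log P})$ (Corollary~\ref{cor:rate}).

Finally, we remove every restriction on computation and message length. For $\epsilon\le1$ and small $\delta$, privacy alone forces an error of order $1/M$ when $P\ge CM^3\log(MKN)$ (Theorem~\ref{th:data}). This result is not matched: the exponent of the number of records is $P/M^3$ in the lower bound and, up to logarithms, $KP/M^2$ for D-SEA.

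\subsection{Paper Organization}

Section~\ref{s:model} gives the model and Section~\ref{s:alg} the algorithm. Sections~\ref{s:priv} and~\ref{s:conv} treat its privacy and convergence. Section~\ref{s:lower} contains the lower bounds, and Section~\ref{s:end} concludes. The longer proofs are in the appendices.

\subsection{Mathematical Notations}

Vectors are bold, $(\cdot)^\T$ is the transpose, and $\norm{\cdot}$ is the Euclidean norm, or the Frobenius norm for matrices. We write $(x)_+=\max\{x,0\}$, $\dist$ for Euclidean distance, and $\TV$ for total variation distance. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{System Model}\label{s:model}

There are $K\ge2$ agents. Agent $k$ holds $N$ records, which we identify with their losses $\ell_{k,1},\dots,\ell_{k,N}$. With $\mathcal W$ the unit ball of $\mathbb R^P$, the agents seek
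\begin{equation}\label{erm}
f^*=\min_{\bb\in\mathcal W}f(\bb),\quad f=\frac1K\sum_{k=1}^Kf_k,\quad f_k=\frac1N\sum_{i=1}^N\ell_{k,i}.
\end{equation}

\textit{Assumption 1:} Every loss is a convex $1$-Lipschitz function from $\mathcal W$ to $[0,2]$.

This assumption holds throughout, and every such function is an admissible loss.

\begin{defi}
In each round of an \emph{$M$-round protocol}, the agents compute locally and then simultaneously broadcast messages of any length. Their private random coins are independent. The \emph{transcript} consists of all messages and any shared randomness, and it determines the output $\hat\bb\in\mathcal W$. The protocol has \emph{accuracy} $\alpha$ if, for all datasets, $f(\hat\bb)-f^*\le\alpha$ with probability at least $2/3$. It \emph{uses $T$ function values} if agent $k$ accesses its data only by evaluating $f_k$, possibly adaptively, and there are at most $T$ evaluations in total.
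\end{defi}

On a connected graph, a broadcast takes as many neighbor exchanges as the diameter. Lower bounds for broadcast protocols apply to every graph.

\section{Non-Smooth Distributed Learning}\label{s:alg}

We first write \eqref{erm} as a consensus problem. We then describe the outer loop, the inner loop, and the privacy requirement.

\subsection{Consensus-Based Reformulation}

Give agent $k$ a copy $\bb_k$ of the parameter. Stack the copies in $\bw\in\mathcal W^K$ and let $F(\bw)=\sum_kf_k(\bb_k)$. The copies agree exactly when $\bw$ is orthogonal to
\begin{equation*}
\mathcal S=\Big\{\bg=(\bg_1,\dots,\bg_K)\in\mathbb R^{KP}:\sum_k\bg_k=\mathbf 0\Big\}.
\end{equation*}
For a multiplier $\bg\in\mathcal S$, the Lagrangian $F(\bw)+\bg^\T\bw$ separates across the agents.

\subsection{Distributed Sample-Exchange Algorithm}

Fix $\eta\in(0,1]$ and set $\tau_m=(1+\eta)^m/K$. In round $m$, agent $k$ broadcasts $J$ independent samples $\bb_{k,1},\dots,\bb_{k,J}$ from the density on $\mathcal W$ proportional to
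\begin{equation}\label{gibbs}
\exp\big(-\tau_m(f_k(\bb)+\bg_k^\T\bb)\big).
\end{equation}
Every agent forms $\bw_j=(\bb_{1,j},\dots,\bb_{K,j})$ and computes
\begin{equation}\label{dual}
\hat\bxi=\arg\min_{\bxi\in\mathcal S}\sum_{j=1}^J\exp(-\tau_m\bxi^\T\bw_j).
\end{equation}
Let $\omega_j\propto\exp(-\tau_m\hat\bxi^\T\bw_j)$ be weights that sum to one. Optimality in \eqref{dual} means that $\sum_j\omega_j\bw_j$ is orthogonal to $\mathcal S$. Hence
\begin{equation}\label{out}
\hat\bb=\sum_{j=1}^J\omega_j\bb_{k,j}
\end{equation}
is the same for every $k$. In other words, the correction $\hat\bxi$ reweights the agents' samples until their means agree. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Distributed Sample-Exchange Algorithm (D-SEA)}\label{alg}
\begin{algorithmic}
\STATE Set $\bg=\mathbf 0$
\FOR{$m=1,\dots,M$}
\STATE If $\max_k\norm{\bg_k}>13K^2P$, stop and output $\mathbf 0$
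\STATE Each agent broadcasts $J$ samples from \eqref{gibbs}
\STATE If \eqref{dual} has no unique solution, stop and output $\mathbf 0$
\STATE Compute $\hat\bb$ by \eqref{out} and replace $\bg$ by $\bg+\hat\bxi$
\ENDFOR
\STATE Output $\hat\bb$
\end{algorithmic}
\end{algorithm}

\subsection{Zeroth-Order Method}

The inner loop is a log-concave sampler. We use the following consequence of \cite{LVfast}, with a starting point found by the ellipsoid method \cite{GLS}. Let $V$ be convex and $A$-Lipschitz on $\mathcal W$, with $A\ge2$, and let $\iota\le1/2$. Then $(P\log(A/\iota))^C$ evaluations of $V$ suffice to sample within total variation $\iota$ of the density proportional to $e^{-V}$.

Given a failure probability $\zeta\in(0,1/3]$ and $\delta\in(0,1)$, we run this sampler independently for each sample, with
\begin{equation}\label{param}
J=\big\lceil(KPM/\zeta)^{C_0(1+KP\eta^2)}\big\rceil,\qquad\iota=\frac{\delta\zeta}{4JKM}.
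\end{equation}
Here $C_0$ is a sufficiently large universal constant.

\subsection{Privacy}

The adversary sees the entire transcript.

\begin{defi}
A protocol is \emph{$(\epsilon,\delta)$-differentially private} if its transcripts $Y$ and $Y'$ on any two inputs that differ in one record of one agent satisfy
\begin{equation*}
\Pr[Y\in\mathcal O]\le e^\epsilon\Pr[Y'\in\mathcal O]+\delta
\end{equation*}
for every event $\mathcal O$.
\end{defi}

\section{Intrinsic Differential Privacy Guarantee}\label{s:priv}

The update \eqref{dual} uses only the locations of the samples. No function value is transmitted, and the sampler is the only source of randomness.

\begin{theo}\label{th:priv}
Let $\epsilon\in(0,1]$ and $N\ge4JM\tau_M/\epsilon$. Then D-SEA is $(\epsilon,\delta)$-differentially private. With exact samples, it is $(\epsilon,0)$-differentially private.
\end{theo}
\begin{proof}
Change one record of agent $k$. Given the past transcript, $\bg$ is fixed and the other agents' messages have unchanged distributions. The function $f_k$ changes by at most $2/N$, so the normalized density \eqref{gibbs} changes by a factor of at most $e^{4\tau_M/N}$, as in \cite{MT}. The product over the $JM$ samples is at most $e^\epsilon$. Approximate sampling by agent $k$ changes each of the two transcript distributions by at most $JM\iota$ in total variation. This contributes $(1+e^\epsilon)JM\iota\le\delta$.
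\end{proof}

\section{Convergence Analysis}\label{s:conv}

With $\bw$ uniform on $\mathcal W^K$, define the jointly convex function
\begin{equation*}
\Phi(\tau,\bt)=\log\E\exp(-\tau F(\bw)-\bt^\T\bw).
\end{equation*}
For $\tau>0$, it satisfies $\Phi(\tau,\mathbf 0)\le0$ and
\begin{equation}\label{coercive}
\Phi(\tau,\bt)\ge-2K\tau+\Big(\tfrac12\max_k\norm{\bt_k}-P\log4\Big)_+.
\end{equation}
Indeed, $0\le F\le2K$, each factor $\E e^{-\bt_k^\T\bb_k}$ is at least one, and $-\bt_k^\T\bb_k\ge\norm{\bt_k}/2$ on a ball of radius $1/4$ in $\mathcal W$.

Thus the strictly convex function $\Phi(\tau,\cdot)$ has a unique minimizer $\bt_\tau$ on $\mathcal S$. Let $\mu_\tau$ be the distribution on $\mathcal W^K$ with density proportional to $\exp(-\tau F(\bw)-\bt_\tau^\T\bw)$. By optimality,
\begin{equation}\label{center}
\E_{\mu_\tau}[\bxi^\T\bw]=0\quad\text{for all }\bxi\in\mathcal S.
\end{equation}
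For $\bxi,\bg\in\mathcal S$, define a norm and a dual gap by
\begin{equation*}
\norm{\bxi}_\tau^2=\var_{\mu_\tau}[\bxi^\T\bw],\quad\Gamma(\tau,\bg)=\Phi(\tau,\tau\bg)-\Phi(\tau,\bt_\tau).
\end{equation*}
The first lemma bounds the gap created by increasing $\tau$.

\begin{lem}\label{l:cool}
If $\norm{\tau\bg-\bt_\tau}_\tau\le1/8$ and $\eta\in(0,1]$, then $\Gamma((1+\eta)\tau,\bg)\le1+KP\eta^2$.
\end{lem}
\begin{proof}See Appendix~\ref{a:cool}.\end{proof}

The second lemma shows that one round repairs a gap of any size, at a cost exponential in that size.

\begin{lem}\label{l:weight}
Let $G\ge1$, $\Gamma(\tau,\bg)\le G$, $\zeta\le1/3$, and $J\ge(KP/\zeta)^{CG}$. Run one round with $\tau_m=\tau$ and exact samples. There is an event $\mathcal E$ of probability at least $1-\zeta$ on which \eqref{dual} has a unique solution and $\norm{\tau(\bg+\hat\bxi)-\bt_\tau}_\tau\le1/8$. Moreover,
\begin{equation*}
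\E[(f(\hat\bb)-f^*)\mathbf 1_{\mathcal E}]\le CP/\tau.
\end{equation*}
\end{lem}
\begin{proof}See Appendix~\ref{a:weight}.\end{proof}

\begin{theo}\label{th:conv}
With the parameters \eqref{param}, D-SEA uses at most $(J\log(e/\delta))^C$ function values. With probability at least $1-\zeta$,
\begin{equation*}
f(\hat\bb)-f^*\le\frac{CKP}{\zeta(1+\eta)^M}.
\end{equation*}
\end{theo}
\begin{proof}See Appendix~\ref{a:conv}.\end{proof}

For $\eta=(KP)^{-1/2}$ and $\zeta=1/3$, accuracy $\alpha$ takes $O(\sqrt{KP}\log(KP/\alpha))$ rounds. Theorem~\ref{th:priv} then requires $N=\mathrm{poly}(K,P,\log(1/\alpha))/(\alpha\epsilon)$. We do not claim that this polynomial is optimal.

\section{Lower Bounds}\label{s:lower}

\subsection{Function Values}

The next theorem holds without a privacy requirement and for every $N$.

\begin{theo}\label{th:oracle}
Let $M\le P/2-2$, and let $g$ satisfy
\begin{equation}\label{gcond}
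32\sqrt{\frac{\log(4(M+2)(T+2))}{P}}\le g\le\frac12.
\end{equation}
For every $M$-round protocol that uses $T$ function values, there are datasets on which, with probability at least $1/2$,
\begin{equation*}
f(\hat\bb)-f^*\ge\frac{g}{60}e^{-3gM}.
\end{equation*}
\end{theo}
\begin{proof}See Appendix~\ref{a:oracle}.\end{proof}

Taking $g=1/(2M)$ shows that an accuracy below $1/(540M)$ requires $4(M+2)(T+2)>\exp(P/(4096M^2))$. In this sense, the $1/M$ rate of the ADMM cannot be improved in high dimension. Taking the smallest admissible $g$ gives the converse to Theorem~\ref{th:conv}.

\begin{cor}\label{cor:rate}
Let $\epsilon\in(0,1]$, $e^{-P}\le\delta<1$, $M\le P/2-2$, and $(KP)^C\le T\le e^{cP}$. Let $\alpha^*$ be the infimum of the accuracies of $(\epsilon,\delta)$-differentially private $M$-round protocols that use $T$ function values, where $N$ may be chosen freely. Then
\begin{align*}
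\alpha^*&\ge\frac1{2\sqrt P}\exp\bigg(-CM\sqrt{\frac{\log T}{P}}\bigg),\\
\alpha^*&\le CKP\exp\bigg(-cM\sqrt{\frac{\log T}{KP\log(KP)}}\bigg).
\end{align*}
D-SEA attains the upper bound with $N$ polynomial in $T$, $1/\epsilon$, and the reciprocal of that bound.
\end{cor}
\begin{proof}
The left side of \eqref{gcond} lies between $32/\sqrt P$ and $C\sqrt{\log T/P}\le1/2$, which gives the lower bound. For the upper bound, take $\zeta=1/3$ and $KP\eta^2=c'\log T/\log(KP)$, with $c'$ a small constant. Then $\eta\le1$, and Theorem~\ref{th:conv} uses at most $(KP)^{C'}T^{C'c'}\le T$ function values, for a universal $C'$. The claims follow from Theorems~\ref{th:priv} and~\ref{th:conv} and $e^{\eta M/2}\le(1+\eta)^M\le e^{\eta M}$.
\end{proof}

\subsection{Records}

We now let the agents read their losses in full and compute without limit. A non-private protocol would need only one round.

\begin{theo}\label{th:data}
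Let $\epsilon\le1$, $\delta\le1/(32(M+1)KN)$, and
\begin{equation*}
P\ge CM^3\log(MKN).
\end{equation*}
For every $(\epsilon,\delta)$-differentially private $M$-round protocol, there are datasets on which, with probability at least $1/2$,
\begin{equation*}
f(\hat\bb)-f^*\ge\frac1{17(M+1)}.
\end{equation*}
\end{theo}
\begin{proof}See Appendix~\ref{a:data}.\end{proof}

The losses in the proof are piecewise linear, with descriptions of length polynomial in $P$ and $KN$. The theorem makes no claim about narrower families, such as the lasso.

To compare with D-SEA, let $\alpha<1/(17(M+1))$ and $L=\log(CKP/\alpha)$. If $M\ge2L$, the choice $\eta=2L/M$ gives accuracy $\alpha$ with
\begin{equation*}
\log(\epsilon N)\le CL\big(1+KPL^2/M^2\big).
\end{equation*}
For $\epsilon$ and $\delta$ as in Theorem~\ref{th:data}, every protocol with this accuracy has $\log(MKN)\ge cP/M^3$.

\section{Conclusion}\label{s:end}

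We analyzed a distributed zeroth-order algorithm whose messages are local Gibbs samples and whose privacy comes from the sampling itself. For convex Lipschitz losses, a fixed number of agents, and the parameter range of Corollary~\ref{cor:rate}, its convergence rate is optimal up to a factor $O(\sqrt{\log P})$. We also showed that private protocols need exponentially much data to improve on the rate $1/M$ in high dimension. The optimal dependence on $K$, and the exact power of $M$ in the data requirement, are not settled here.

\appendices

\section{Proof of Lemma~\ref{l:cool}}\label{a:cool}

We use three known facts here and in Appendix~\ref{a:weight}. Recall that linear images of log-concave random vectors are log-concave.
\begin{itemize}
\item[(F1)] A log-concave $\bz$ satisfies $\Pr[\norm{\bz}>t(\E\norm{\bz}^2)^{1/2}]\le e^{1-t}$ for $t\ge0$ \cite[Lemma 5.17]{LVgeo}.
\item[(F2)] A centered real log-concave $X$ with variance $\sigma^2>0$ has $\Pr[X\le0]\ge1/e$ and density at most $1/\sigma$ \cite[Lemmas 5.4 and 5.5]{LVgeo}. Hence $\Pr[X\le-\sigma/10]\ge1/4$.
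\item[(F3)] If $V$ is convex on a convex body in $\mathbb R^n$, then under the density proportional to $e^{-V}$ we have $\E V-\min V\le n$ \cite{KV,dKL} and $\var V\le n$ \cite{FMW}.
\end{itemize}
Integrating (F1) gives
\begin{equation}\label{mgf}
\E e^{\norm{\bz}}\le2\sqrt e\le e^2\quad\text{whenever }\E\norm{\bz}^2\le1/4.
\end{equation}

\begin{proof}
Let $\phi(s)=\Phi(s\tau,s\bt_\tau)$ and $\bar F=\E_{\mu_\tau}F$. By \eqref{center}, $\phi'(1)=-\tau\bar F$. By (F3), $\phi''(s)\le KP/s^2$. Therefore
\begin{equation*}
\phi(1+2\eta)\le\phi(1)-2\eta\tau\bar F+2KP\eta^2.
\end{equation*}
Put $\bxi=2(1+\eta)(\tau\bg-\bt_\tau)$, so that $\norm{\bxi}_\tau\le1/2$. By \eqref{mgf},
\begin{equation*}
\Phi(\tau,\bt_\tau+\bxi)=\phi(1)+\log\E_{\mu_\tau}e^{-\bxi^\T\bw}\le\phi(1)+2.
\end{equation*}
The point $(1+\eta)(\tau,\tau\bg)$ is the midpoint of $(1+2\eta)(\tau,\bt_\tau)$ and $(\tau,\bt_\tau+\bxi)$. By convexity, the value of $\Phi$ there is at most
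\begin{equation*}
\phi(1)-\eta\tau\bar F+KP\eta^2+1.
\end{equation*}
For every $\bt\in\mathcal S$, Jensen's inequality and \eqref{center} give
\begin{align*}
\Phi((1+\eta)\tau,\bt)&=\phi(1)+\log\E_{\mu_\tau}e^{-\eta\tau F-(\bt-\bt_\tau)^\T\bw}\\
&\ge\phi(1)-\eta\tau\bar F.
\end{align*}
Subtracting the two bounds proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{l:weight}}\label{a:weight}

\begin{proof}
Write $\mu=\mu_\tau$, $\Gamma=\Gamma(\tau,\bg)$, and $n=KP$.

\textit{Step 1: Importance weights.} The $\bw_j$ are independent with a common distribution $\nu$, and
\begin{equation*}
\rho=\frac{d\mu}{d\nu}=e^{\Gamma+X},\qquad X=(\tau\bg-\bt_\tau)^\T\bw.
\end{equation*}
Under $\mu$, the variable $X$ is centered and log-concave, and $\E_\mu e^{-X}=e^\Gamma\le e^G$. By (F2), its standard deviation is at most $10(G+\log4)\le24G$. For $s\in(0,1)$, set
\begin{equation*}
B=\exp\big(G+24G(1+2\log(1/s))\big).
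\end{equation*}
Then $\mu(\rho>B)\le s^2$ by (F1).

For a function $h$, let $\hat\E h=J^{-1}\sum_j\rho(\bw_j)h(\bw_j)$. If $J\ge B/s^2$, then
\begin{equation}\label{is}
\E\norm{\hat\E h-\E_\mu h}\le3s(\E_\mu\norm{h}^2)^{1/2}.
\end{equation}
To see this, split $h$ according to whether $\rho\le B$. The estimate of the first part has variance at most $(B/J)\E_\mu\norm h^2$. The second part and its estimate each have expected norm at most $s(\E_\mu\norm h^2)^{1/2}$, by the Cauchy--Schwarz inequality.

\textit{Step 2: The good event.} Let $\mathbf\Pi$ project onto $\mathcal S$. Let $\mathbf\Sigma$ be the covariance of $\mathbf\Pi\bw$ under $\mu$, which is invertible on $\mathcal S$. Then $\bz=\mathbf\Sigma^{-1/2}\mathbf\Pi\bw$ is centered and log-concave, with identity covariance on $\mathcal S$. By (F1), $\E_\mu\norm\bz^4\le Cn^2$. We can thus choose $R=C'n\ge8n$ with $\E_\mu[\norm\bz^2\mathbf 1_{\norm\bz>R}]\le1/4$.

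Let $\mathcal E$ be the event that
\begin{equation}\label{good}
\hat\E1\ge\frac34,\quad\norm{\hat\E\bz}\le\frac1{8R},\quad\hat\E[\bz\bz^\T\mathbf 1_{\norm\bz\le R}]\succeq\frac12\mathbf I,
\end{equation}
where $\mathbf I$ is the identity on $\mathcal S$. By \eqref{is} and Markov's inequality, $\mathcal E$ fails with probability at most $3s(4+8R\sqrt n+4R^2)\le48sR^2$. Take $s=\zeta/(48R^2)$. Then $B/s^2\le(n/\zeta)^{CG}\le J$, as required.

\textit{Step 3: The minimizer.} Substitute $\bu=\mathbf\Sigma^{1/2}(\tau(\bg+\bxi)-\bt_\tau)$. The objective in \eqref{dual} becomes a positive multiple of $\Psi(\bu)=\hat\E e^{-\bu^\T\bz}$. We have $e^{-x}\ge1-x+(x^2/3)\mathbf 1_{|x|\le1}$ for all $x$. On $\mathcal E$, this gives
\begin{equation*}
\Psi(\bu)-\Psi(\mathbf 0)\ge-\frac1{8R^2}+\frac1{6R^2}>0\quad\text{for }\norm\bu=\frac1R.
\end{equation*}
The last condition in \eqref{good} also makes $\Psi$ strictly convex. Hence $\Psi$ has a unique minimizer $\hat\bu$, and $\norm{\hat\bu}<1/R\le1/8$. This is the first claim. In addition, $\Psi(\hat\bu)\ge\hat\E1-\hat\bu^\T\hat\E\bz\ge1/2$.

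\textit{Step 4: Accuracy.} Let $V(\bw)=\tau F(\bw)+\bt_\tau^\T\bw$ and $U=V-\min V$. When all copies equal $\bb$, we have $V=\tau Kf(\bb)$. In particular, $\min V\le\tau Kf^*$. On $\mathcal E$, convexity gives
\begin{equation*}
\tau K(f(\hat\bb)-f^*)\le\sum_j\omega_jU(\bw_j)\le2\hat\E[e^{\norm\bz/R}U].
\end{equation*}
The right side is nonnegative and has expectation $2\E_\mu[e^{\norm\bz/R}U]$. By \eqref{mgf}, $\E_\mu e^{2\norm\bz/R}\le e^2$. By (F3), $\E_\mu U^2\le n^2+n$. The Cauchy--Schwarz inequality bounds the expectation by $CKP$.
\end{proof}

\section{Proof of Theorem~\ref{th:conv}}\label{a:conv}

\begin{proof}
First assume exact samples, and set $G=4+KP\eta^2\le3KP$. By \eqref{coercive}, $\Gamma(\tau_1,\mathbf 0)\le2K\tau_1\le4\le G$.

Suppose that round $m$ starts with $\Gamma(\tau_m,\bg)\le G$. Then $\Phi(\tau_m,\tau_m\bg)\le G$. Since $\tau_m\ge1/K$, \eqref{coercive} yields
\begin{equation*}
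\norm{\bg_k}\le4K+2K(G+P\log4)\le13K^2P,
\end{equation*}
so the first stopping rule does not apply. Use Lemma~\ref{l:weight} with failure probability $\zeta/(3M)$, which \eqref{param} permits. On its good event, Lemma~\ref{l:cool} shows that the next round also starts with gap at most $G$.

All $M$ good events therefore hold with probability at least $1-\zeta/3$. Lemma~\ref{l:weight} for the last round and Markov's inequality give $f(\hat\bb)-f^*\le CP/(\zeta\tau_M)$, except with a further probability $\zeta/3$. Approximate sampling changes any probability by at most $JKM\iota\le\zeta/3$.

Finally, the first stopping rule ensures that the exponent in \eqref{gibbs} is always $A$-Lipschitz with $A=2^{M+4}K^2P$. Since $J\ge KPM/\zeta$, the number of function values is at most
\begin{equation*}
JKM(P\log(A/\iota))^C\le(J\log(e/\delta))^{C'}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{th:oracle}}\label{a:oracle}

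\begin{proof}
We build two convex sets from alternate vertices of a random path. Each vertex is thickened enough to hide all later ones.

\textit{Step 1: The instance.} Let $r=M+2$ and $\kappa=g/16$. Draw a uniformly random orthonormal family $\bv_1,\dots,\bv_r$. For $0\le j\le r$, put
\begin{equation*}
a_j=\sqrt g(1-g)^j,\quad\by_j=\sum_{i=1}^ja_i\bv_i,\quad s_j=\kappa\sum_{i=j+1}^ra_i.
\end{equation*}
Then $\norm{\by_r}\le1$ and $s_j\le a_j/16$. For $i\le j$, let $\mathcal D_i^j$ be the set of $\bq$ with
\begin{equation*}
\norm\bq\le1,\quad\bq\perp\bv_1,\dots,\bv_i,\quad|\bv_l^\T\bq|\le\kappa\ \text{ for }i<l\le j.
\end{equation*}
For $b\in\{0,1\}$, let $\mathcal C_b$ be the convex hull of the sets $\by_i+s_i\mathcal D_i^r$ for which $i$ has parity $b$ or $i=r$. Let $h_b=\dist(\cdot,\mathcal C_b)$. Every record of agent $k$ has loss $h_b$, where $b$ is the parity of $k$. Both sets contain $\by_r$, so Assumption~1 holds and $f^*=0$. At least $K/3$ agents have each parity, so $f\ge(h_0+h_1)/3$.

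\textit{Step 2: Later directions are hidden.} For $j<r$, let $\mathcal C^j$ be the convex hull of the sets $\by_i+s_i\mathcal D_i^j$ for which $i\le j$ has the parity of $j$. This set depends only on $\bv_1,\dots,\bv_j$. Let $\mathbf\Pi_j$ project onto the orthogonal complement of these vectors. Call $\bx$ \emph{$j$-generic} if $|\bv_l^\T\bx|\le\kappa\norm{\mathbf\Pi_j\bx}$ for all $l>j$. We claim that
\begin{equation}\label{local}
h_b(\bx)=\dist(\bx,\mathcal C^j)
\end{equation}
whenever $\bx$ is $j$-generic and $b$ is the parity of $j$.

Let $\mathcal L$ be the span of $\bv_1,\dots,\bv_j,\bx$. Every vector of $\mathcal L$ is $j$-generic. Let $\mathbf p=\sum_i\lambda_i(\by_i+s_i\bq_i)$, with $\bq_i\in\mathcal D_i^j$, be the point of $\mathcal C^j$ nearest to $\bx$. Projection onto $\mathcal L$ fixes $\bx$ and these $\by_i$, and maps each $\mathcal D_i^j$ into itself. We may therefore take $\bq_i\in\mathcal L$. Genericity then gives $\bq_i\in\mathcal D_i^r$, so $\mathbf p\in\mathcal C_b$.

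Let $\mathbf d=\bx-\mathbf p\in\mathcal L$. The function $\mathbf d^\T(\cdot)$ is maximized over $\mathcal C^j$ at $\mathbf p$. The pieces of $\mathcal C_b$ with index at most $j$ lie in $\mathcal C^j$. For $l>j$ and $\bq\in\mathcal D_l^r$, genericity of $\mathbf d$ gives
\begin{align*}
\mathbf d^\T(\by_l+s_l\bq)&\le\mathbf d^\T\by_j+\Big(\kappa\sum_{i=j+1}^la_i+s_l\Big)\norm{\mathbf\Pi_j\mathbf d}\\
&=\mathbf d^\T\by_j+s_j\norm{\mathbf\Pi_j\mathbf d}\le\mathbf d^\T\mathbf p.
\end{align*}
The last step holds because $\mathcal D_j^j$ is the unit ball in the range of $\mathbf\Pi_j$. Hence $\mathbf p$ is also the point of $\mathcal C_b$ nearest to $\bx$, which proves \eqref{local}.

\textit{Step 3: One direction per round.} Fix the coins of the protocol. Consider an idealized run in which the queries of an agent in round $m$ are answered with $\dist(\cdot,\mathcal C^j)$, where $j\in\{m-1,m\}$ has that agent's parity. By induction, the transcript after round $m$ depends only on $\bv_1,\dots,\bv_m$, and a query answered with index $j$ depends only on $\bv_1,\dots,\bv_j$.

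Given $\bv_1,\dots,\bv_j$, each later $\bv_l$ is uniform on the unit sphere of a space of dimension $P-j\ge P/2$. By the spherical cap bound, such a query fails to be $j$-generic with probability at most
\begin{equation*}
2re^{-(P-j)\kappa^2/2}\le2re^{-Pg^2/1024}.
\end{equation*}
The same bound applies to the output, for $j=M$ and for $j=M+1$. By \eqref{gcond}, all these at most $T+2$ conditions hold with probability at least $1/2$. In that case \eqref{local} shows, query by query, that the real and idealized runs coincide. It also gives
\begin{equation}\label{sep}
h_0(\hat\bb)+h_1(\hat\bb)\ge\dist(\mathcal C^M,\mathcal C^{M+1}).
\end{equation}

\textit{Step 4: Separation.} Let $e_i=(1-g)^ia_i$, and define
\begin{equation*}
\varphi(\bx)=e_0+\mathbf n^\T\bx,\qquad\mathbf n=\sum_{i=1}^{M+1}(-1)^i\frac{e_i+e_{i-1}}{a_i}\bv_i.
\end{equation*}
Telescoping gives $\varphi(\by_i)=(-1)^ie_i$ for $i\le M+1$. Since $g\le1/2$, we have $|\mathbf n^\T\bv_i|\le5(1-g)^i$, and so $\norm{\mathbf n}\le5/\sqrt g$.

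Let $j\in\{M,M+1\}$ and $\bq\in\mathcal D_i^j$. The coordinates of $\bq$ along $\bv_l$ vanish for $l\le i$. Their absolute values are at most $\kappa$ for $i<l\le M$ and at most one for $l=M+1$. Thus
\begin{equation*}
s_i|\mathbf n^\T\bq|\le\frac{a_i}{16}\,5(1-g)^i\Big(\frac\kappa g+1\Big)\le\frac{e_i}2.
\end{equation*}
It follows that $(-1)^j\varphi\ge e_{M+1}/2$ on $\mathcal C^j$. Therefore
\begin{equation*}
\dist(\mathcal C^M,\mathcal C^{M+1})\ge\frac{g(1-g)^{2M+2}}5\ge\frac{ge^{-3gM}}{20}.
\end{equation*}
Together with \eqref{sep} and $f\ge(h_0+h_1)/3$, this proves the bound for the random instance. By averaging, it holds for some fixed instance.
\end{proof}

\section{Proof of Theorem~\ref{th:data}}\label{a:data}

\begin{proof}
We encode a chain of table lookups in the losses. Privacy hides almost every table entry, so each round advances the chain by only one lookup.

Set $r=M+1$, $n=KN$, $a=r^{-1/2}$, $\kappa=1/(8r)$, and $H=2^{16}(rn)^3$. Group $b\in\{0,1\}$ consists of the agents of parity $b$. Number its records $1,\dots,n_b$, where $n_b\le n$.

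\textit{Step 1: The instance.} Select $r$ disjoint blocks $\bb^1,\dots,\bb^r$ of $P'=\lfloor P/r\rfloor$ coordinates of $\bb$. Fix unit vectors $\bc_1,\dots,\bc_H\in\mathbb R^{P'}$ with $|\bc_u^\T\bc_v|\le\kappa$ for $u\ne v$. By Hoeffding's inequality, random sign vectors provide them if $H^2<e^{P'\kappa^2/2}$. The assumption on $P$ ensures this.

Level $j\in\{1,\dots,r\}$ belongs to the group with the parity of $j$. All the following choices are independent. Level $1$ consists of a uniform $u_1\in\{1,\dots,H\}$. A level $j\ge2$ of group $b$ has a uniformly random map $\pi_j$ from $\{1,\dots,H\}$ to itself, and a threshold $t_{j,u}$ for each entry $u$. With probability $1-\kappa$, the entry is \emph{full} and $t_{j,u}=n_b$. Otherwise it is \emph{partial}, and $t_{j,u}$ is uniform on $\{0,\dots,n_b\}$. Put $u_j=\pi_j(u_{j-1})$.

For record $i$, define $\psi_{1,i}=(a-\bc_{u_1}^\T\bb^1)_+$ and, for $j\ge2$,
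\begin{equation*}
\psi_{j,i}=\max_{u:\,t_{j,u}\ge i}\big(\bc_u^\T\bb^{j-1}-\bc_{\pi_j(u)}^\T\bb^j-2\kappa a\big)_+,
\end{equation*}
where an empty maximum is zero. Record $i$ of a group has loss $(2r)^{-1/2}\sum_j\psi_{j,i}$, summed over the levels of that group.

The terms of this sum are convex, $\sqrt2$-Lipschitz, and involve disjoint blocks, so the loss is $1$-Lipschitz. Every term vanishes at the unit vector with blocks $a\bc_{u_j}$. Indeed, the two inner products cancel for $u=u_{j-1}$, and their difference is at most $2\kappa a$ for other $u$. Hence Assumption~1 holds and $f^*=0$.

\textit{Step 2: Most entries stay hidden.} Fix a level $j\ge2$, belonging to group $b$. Let $Y$ be the whole transcript, and let $Z$ collect the variables of all other levels. For a variable $X$ with values in $\{1,\dots,H\}$, let $\Delta(X\mid W)$ be the expected total variation distance of the distribution of $X$ given $W$ from the uniform distribution. By convexity, it does not increase when $W$ is replaced by a function of $W$. We claim that
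\begin{equation}\label{hide}
\frac1H\sum_{u=1}^H\Delta(\pi_j(u)\mid Y,Z)\le\frac1{8r}.
\end{equation}

Let $\nu_{u,i}$ be the distribution of $(Y,Z,\pi_j)$ given $t_{j,u}=i$. If $t_{j,u}=0$, no record contains entry $u$, so $\pi_j(u)$ is uniform and independent of $(Y,Z)$. The actual distribution is a mixture of the $\nu_{u,i}$. The triangle inequality therefore gives
\begin{equation}\label{hybrid}
\Delta(\pi_j(u)\mid Y,Z)\le2\sum_{i=1}^{n_b}\TV(\nu_{u,i},\nu_{u,i-1}).
\end{equation}

Fix $i$, and let $I$ be the set of partial entries with $t_{j,u}\in\{i-1,i\}$. Each entry lies in $I$ with probability $p=2\kappa/(n_b+1)\ge1/(8rn)$. For $u\in I$, let $\sigma_u=1$ if $t_{j,u}=i$, and $\sigma_u=-1$ otherwise. Let $W$ consist of $Z$, $\pi_j$, $I$, and the thresholds outside $I$. Given $W$, the $\sigma_u$ are independent uniform signs, and together they affect only record $i$ of group $b$.

Let $\hat\sigma_u(Y,W)\in\{-1,1\}$ be the sign of $\E[\sigma_u\mid Y,W]$. The testing characterization of total variation gives
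\begin{equation*}
\TV(\nu_{u,i},\nu_{u,i-1})\le\E[\hat\sigma_u\sigma_u\mid u\in I].
\end{equation*}
Let $S(Y)=|\sum_{u\in I}\hat\sigma_u(Y,W)\sigma_u|$, which lies in $[0,|I|]$. Let $Y'$ be the transcript of an independent run in which all thresholds in $I$ equal $i-1$. For fixed $W$ and $\sigma$, privacy gives $\E S(Y)\le e^\epsilon\E S(Y')+\delta|I|$. Given $W$, the transcript $Y'$ is independent of $\sigma$, so $\E[S(Y')\mid W]\le\sqrt{|I|}$. Consequently,
\begin{equation*}
p\sum_{u=1}^H\TV(\nu_{u,i},\nu_{u,i-1})\le\E S(Y)\le e\sqrt{pH}+\delta pH.
\end{equation*}
By \eqref{hybrid}, the left side of \eqref{hide} is at most $2n(e\sqrt{8rn/H}+\delta)$. Our choice of $H$ and the bound on $\delta$ make each of the two terms at most $1/(16r)$.

\textit{Step 3: One lookup per round.} Let $Y_m$ be the transcript after $m$ rounds. Let $Z_m=(u_1,\pi_2,\dots,\pi_m)$, with $Z_0$ empty. Put $d_m=\Delta(u_{m+1}\mid Y_m,Z_m)$, so that $d_0=0$.

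Let $X_b$ collect the level variables and private coins of group $b$. Each message depends on the earlier transcript and on one of $X_0,X_1$. Each component of $Z_m$ also depends on just one of them. Hence $X_0$ and $X_1$ are independent given $(Y_m,Z_m)$.

For $m<M$, let $b$ be the group of level $m+2$. Let $E$ consist of $(Y_m,Z_m)$ and the messages of group $b$ in round $m+1$. The pointer $u_{m+1}$ is a function of $Z_m$ and $X_{1-b}$, so $\Delta(u_{m+1}\mid E)=d_m$. Write $D(E,u)\in[0,1]$ for the total variation distance of the distribution of $\pi_{m+2}(u)$ given $E$ from the uniform distribution.

The variables $X_0$ and $X_1$ remain independent given $E$. The pair $(Y_{m+1},Z_{m+1})$ is a function of $(E,X_{1-b})$, and it determines $E$ and $u_{m+1}$. Therefore
\begin{equation*}
d_{m+1}=\E D(E,u_{m+1})\le d_m+\frac1H\sum_u\E D(E,u)\le d_m+\frac1{8r}.
\end{equation*}
The last step is \eqref{hide} for level $m+2$, since $E$ is a function of $(Y,Z)$. We conclude that $\Delta(u_r\mid Y)\le d_M\le1/8$.

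\textit{Step 4: The error.} Suppose that $q$ of the vectors $\bc_u$ satisfy $\bc_u^\T\hat\bb^r>a/2$. Considering their sum gives $qa/2\le(q+q^2\kappa)^{1/2}$, and so $q\le8r$. Hence
\begin{equation*}
\Pr[\bc_{u_r}^\T\hat\bb^r>a/2]\le8r/H+1/8\le1/4.
\end{equation*}
With probability at least $7/8$, entry $u_{j-1}$ of level $j$ is full for every $j\ge2$. With probability at least $5/8$, these entries are full and $\bc_{u_r}^\T\hat\bb^r\le a/2$. In that case, bound each $\psi_{j,i}$ from below by its nonnegative term $u=u_{j-1}$. Each group has at least $K/3$ agents, and the arguments of these terms telescope. This yields
\begin{equation*}
f(\hat\bb)\ge\frac{a-a/2-2\kappa ar}{3\sqrt{2r}}=\frac1{12\sqrt2\,r}\ge\frac1{17r}.
\end{equation*}
By averaging, the same holds for some fixed datasets.
\end{proof}

\end{document}
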